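# The Worst-Case Efficiency of Conditional Likelihood With the Best Phase 1 Working Model Is 8/9

Claude

*Autonomous unpublished manuscript*

**Abstract.** Che, Han and Lawless improve the conditional maximum likelihood estimator for two-phase outcome-dependent sampling by adding a working model for the outcome given the inexpensive covariates. We determine how close this approach can come to the semiparametric efficiency bound. Suppose that subjects are selected independently and that the selection probability given the covariates is bounded away from zero. For every regular outcome model, covariate distribution and design, the efficiency of their joint estimating equations, optimized over the working model, is at least 8/9 for all coefficients simultaneously. The guarantee is approached by increasingly fine cross-tabulations of the Phase 1 data. It extends to zero selection probabilities once one constraint is changed. The constant is sharp in both logistic and linear regression, even when misspecified working models and any post-stratification fixed in advance are allowed. For the plug-in version of the method, with correct working models and a constant selection probability $\varepsilon$, the sharp constant for a given coefficient is $1/(2-\varepsilon)$.

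## 1 Introduction

A two-phase study records an outcome and some inexpensive covariates on a whole cohort, and measures the expensive covariates on a subsample. Under outcome-dependent sampling, the chance of entering the subsample depends on the outcome. Methods that need no model for the covariates are convenient in this setting, and it is natural to ask how much efficiency they give up.

Let $Y$ be the outcome, $X$ the inexpensive covariates, $Z$ the expensive covariates and $R$ the indicator of selection for Phase 2. We observe $n$ independent copies of $O=(Y,X,R,RZ)$, where $P(R=1|Y,X,Z)=\pi(Y,X)$ is known by design. The target is the $d$-dimensional parameter $\beta$ of a model $f(Y|X,Z;\beta)$. The distribution of $(X,Z)$ is unrestricted.

The efficient score for this problem is due to Robins and coauthors [11, 12]. Maximum likelihood attains the resulting bound when the Phase 1 data consist of finitely many strata [2, 9], and a sieve version does so under smoothness conditions [14]. Conditional maximum likelihood (CML) uses only the distribution of $Y$ given $X$, $Z$ and $R=1$ [1]. It avoids the covariate distribution, but its efficiency can be arbitrarily low. Part of the loss can be recovered by fitting a model for $\pi$ [6, 13].

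Che, Han and Lawless [5] add a working model $f(Y|X;\theta)$, link it to $\beta$ through a moment constraint, and combine the estimating functions by empirical likelihood. This builds on data integration methods such as [4]. Kundu and Chatterjee [8] use a related, inverse probability weighted constraint for binary outcomes. The theoretical comparisons in [5] are with CML and among the proposed estimators. Comparisons with maximum likelihood in [5, 8] are numerical. We know of no earlier result that bounds the distance from these estimators to the efficiency bound.

We find this distance for the estimators of [5], when the working model is chosen as well as possible and $P(R=1|X,Z)$ is bounded away from zero. The asymptotic variance of the joint estimators is then at most $9/8$ times the bound. We also construct populations in which no working model, correct or not, achieves a smaller factor. So a better working model can recover all but one ninth of the efficient information, and in general it cannot recover more.

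Section 2 gives the efficiency guarantees, and Section 3 treats zero selection probabilities. Section 4 contains the examples that show sharpness. Section 5 applies the results to a simulation reported in [5], and Section 6 discusses their scope. Proofs are in the Appendix.

## 2 The Bound Under Positive Selection Probabilities

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of square integrable functions of $(Y,X,Z,R)$. Matrices are compared in the positive semidefinite order $\succeq$. Let $s$ be the score of $f(Y|X,Z;\beta)$ at the true value $\beta_0$.

For a linear space $\mathcal V$ of mean zero estimating functions, the *information* $I(\mathcal V)$ is the covariance matrix of the projection of $s$ on the closure of $\mathcal V$. Equivalently,
$$a^TI(\mathcal V)a=\sup_{\phi\in\mathcal V}\{2\langle\phi,a^Ts\rangle-\|\phi\|^2\}.\tag{1}$$
The nuisance scores for the covariate distribution have the form $E\{g(X,Z)|O\}$. The mean zero functions of $O$ orthogonal to all of them form the space
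$$\mathcal H=\{\phi(O):\ \|\phi\|<\infty,\ E(\phi|X,Z)=0\}.$$
The efficient score $s_{\rm eff}$ is therefore the projection of $s$ on $\mathcal H$, and the efficient information is $I_{\rm eff}=I(\mathcal H)$. By the convolution theorem, no regular estimator has asymptotic variance below $I_{\rm eff}^{-1}$ [16, Chapter 25]. We assume the following throughout.

* **(C1)** The outcome model is differentiable in quadratic mean at $\beta_0$, and $I_{\rm eff}$ is nonsingular.
* **(C2)** The probability $p(X,Z)=E\{\pi(Y,X)|X,Z\}$ is at least some constant $p_0>0$.

Two operators describe the method of [5]. The first is the orthogonal projection
$$P\phi=R\{\phi-E(\phi|X,Z,R=1)\},$$
whose range lies in $\mathcal H$. The CML score is $Ps$, and we denote its covariance matrix by $S$. The second operator maps a function $h(Y,X)$ into $\mathcal H$:
$$Hh=h-Ru_h,\qquad u_h=\frac{\int h(y,X)f(y|X,Z;\beta)\,dy}{\int\pi(y,X)f(y|X,Z;\beta)\,dy}.\tag{2}$$
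At $\beta_0$ we have $u_h=E(h|X,Z)/p$. When $\pi>0$ and $h$ is the score of the working model, $u_h$ is the constraint function $u$ of [5].

### 2.1 Using the known selection probability

Consider the joint estimation of $(\beta,\theta)$ from the estimating functions $(Ps,Ru_h,h)$, which we call estimator 0. Let $\mathcal W$ be the span of the components of $h$, evaluated at the limit of $\hat\theta$. By Lemma 1 below, the information about $\beta$ is
$$I_0(\mathcal W)=I\{\mathcal V_0(\mathcal W)\},\qquad \mathcal V_0(\mathcal W)={\rm span}(Ps)+H\mathcal W .$$
The score of a correct working model has mean zero given $X$. To optimize over such models, let $\mathcal Y$ be the space of all bounded $h(Y,X)$ with $E(h|X)=0$, and put $I_0^*=I_0(\mathcal Y)$. Define
$$F(\kappa)=1-\frac{\kappa}{(1+\sqrt\kappa)^2},\qquad\text{so that } F(1/4)=\frac89 .$$

**Theorem 1.** *Assume (C1) and (C2).*

*(a) We have $I_0^*\succeq\frac89I_{\rm eff}$. If $\pi\le\bar\pi\le1/2$, the constant can be raised to $F\{\bar\pi(1-\bar\pi)\}$. If $\pi$ takes only the values 0 and 1, then $I_0^*=I_{\rm eff}$.*

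*(b) If $\pi\le\bar\pi<1$, then $I_0^*-S\succeq(1-\bar\pi)(I_{\rm eff}-S)$.*

For $\bar\pi=0.2$, $0.1$ and $0.05$, the efficiencies guaranteed by part (a) are about $0.918$, $0.947$ and $0.968$. Part (b) says that the best working model closes at least a fraction $1-\bar\pi$ of the gap between CML and the bound. Section 4 shows that all these constants are sharp.

The value $8/9$ is easy to understand when $Y$ and $Z$ are independent given $X$. Let $\phi$ be a component of $s_{\rm eff}$ and put $b=E(\phi|Y,X)$. Then $Hb=b$ and $P(\phi-b)=\phi-b$, so
$$\phi-\tfrac23(P\phi+b)=\tfrac13(1-2P)\{b-(\phi-b)\}.$$
Since $1-2P$ is an isometry, the right side has norm $\|\phi\|/3$. Adding the CML score to the Phase 1 score counts part of the data twice, and $8/9$ is the classical worst-case efficiency of weights that are wrong by a factor of at most two [15]. This identity fails when $Z$ affects $Y$, and the general proof uses a different argument.

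The paper [5] also proposes plug-in estimators, which fit $\hat\theta$ first and then treat it as known. Their common asymptotic variance is denoted there by $\Sigma_{\pi\hat\theta}$. In data integration it is known that such a step can lose efficiency [7, 17]. For a constant selection probability, we obtain the exact loss that remains after the working model is optimized.

**Theorem 2.** *Assume (C1), let $\pi\equiv\varepsilon\in(0,1)$, and suppose that $Y$ and $Z$ are not independent given $X$. For every vector $l$,*
$$\inf\ l^T\Sigma_{\pi\hat\theta}\,l\ \le\ (2-\varepsilon)\,l^TI_{\rm eff}^{-1}l .$$
*The infimum is over correct working models with nonsingular $E(Ru_hu_h^T)$, with CML counted as the case of a working model without parameters. For each $\varepsilon$, the factor $2-\varepsilon$ cannot be lowered, even in normal linear regression with one parameter.*

Thus, as $\varepsilon\to0$, the best guarantee tends to 1 for joint estimation and to $1/2$ for plug-in estimation.

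### 2.2 Modeling the selection probability

Now let $\pi(Y,X;\alpha)$ be a selection model, which may include post-stratification.

* **(C3)** The selection model is finite dimensional and contains the true $\pi$. It holds fixed any probabilities equal to 0 or 1, and its score $s_\alpha=(R-\pi)\,\partial\,{\rm logit}\,\pi/\partial\alpha$ is square integrable.

The score of the conditional likelihood with respect to $\alpha$ is $Ps_\alpha$. The estimators numbered 3, 4 and 5 in [5] supplement $(Ps,Ru_h,h)$ by $s_\alpha$, by $(s_\alpha,Ps_\alpha)$ and by $s_\alpha-Ps_\alpha$, respectively. Estimator 5 is the one recommended there. With $\mathcal S={\rm span}(s_\alpha)$, define
$$\begin{aligned}
\mathcal V_3&=(\mathcal V_0+\mathcal S)\cap\mathcal S^\perp,\\
\mathcal V_4&=(\mathcal V_0+\mathcal S+P\mathcal S)\cap\mathcal S^\perp,\\
\mathcal V_5&=\{\mathcal V_0+(1-P)\mathcal S\}\cap\mathcal S^\perp .
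\end{aligned}$$
Put $I_j(\mathcal W)=I\{\mathcal V_j(\mathcal W)\}$ and $I_j^*=I_j(\mathcal Y)$.

**Lemma 1.** *Suppose that $E(\partial h/\partial\theta^T)$ is nonsingular, that expectations can be differentiated under the integral sign, and that the conditions of [10, Theorem 1] hold. Then estimator $j$ of $\beta$ has asymptotic variance $I_j(\mathcal W)^{-1}$, for $j=0,3,4,5$.*

The conditions of [10] exclude collinear estimating functions. Under collinearity, $I_j(\mathcal W)$ is still the information in their best linear combination. Our results for the joint estimators concern $I_j$ and cover both cases.

Since $s\perp\mathcal S$, we have $I_3=I(\mathcal V_0+\mathcal S)$. Therefore
$$I_0\preceq I_3\preceq I_4,\qquad I_5\preceq I_4.\tag{3}$$
The space $\mathcal V_5$ need not contain $\mathcal V_0$, so the recommended estimator does not inherit Theorem 1 in this way. It nevertheless has the same universal constant.

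**Theorem 3.** *Under (C1)–(C3), for every selection model,*
$$I_j^*\succeq\tfrac89I_{\rm eff},\qquad j=3,4,5 .$$
*For $j=3,4$, all the bounds of Theorem 1 hold with $I_j^*$ in place of $I_0^*$.*

It remains to relate $I_j^*$ to finite-dimensional working models. For Euclidean $Y$ and $X$, take nested finite partitions of their ranges that generate the Borel sets. The $K$th *cross-tabulation model* gives a free probability to each $Y$-cell within each $X$-cell, and uses a fixed density inside the cells. Cells of probability zero are dropped. Let $\mathcal W_K$ be the span of its scores.

**Proposition 1.** *Assume (C1)–(C3), and let $j\in\{0,3,4,5\}$.*

*(a) Every correct working model has $I_j(\mathcal W)\preceq I_j^*$. There is a sequence of correct working models, each with at most $d$ parameters and a bounded score, along which $I_j(\mathcal W)\to I_j^*$.*

*(b) Every limit point of $I_j(\mathcal W_K)$ as $K\to\infty$ is at least $I_j^*$.*

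The models in part (a) depend on the unknown distribution. Those in part (b) can be specified in advance and need not be correct.

## 3 The Bound With Zero Selection Probabilities

Suppose that $\pi$ vanishes when $Y$ lies outside a set $\mathcal D$. Formula (2) involves no division by $\pi$, and $E(Hh|X,Z)=0$ still holds for every $h$. The weight $1/p$ is also used to handle such designs in the pseudoscore method [3]. Condition (C2) holds, for example, when both tails of a normal linear outcome are sampled with fixed positive probabilities.

None of our proofs uses positivity of $\pi$. Hence Theorems 1 and 3 and Proposition 1 apply to these designs, provided the constraint is $Ru_h$. The working model need not be correct for this constraint to be valid.

For these designs, [5, Section 3] instead assumes a correct working model and uses a constraint $v$. In our notation it is $Ru_{\tilde h}$, where
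$$\tilde h=1(Y\in\mathcal D)\{h-E_\theta(h|X,Y\in\mathcal D)\}.$$
With this constraint, making the working model flexible gives no guarantee. Call a working model *split* if $\theta=(\theta_1,\theta_2)$, where $\theta_1$ indexes $f(Y|X,Y\in\mathcal D)$ and $\theta_2$ indexes the rest of $f(Y|X)$. Saturated models for discrete data are split.

**Proposition 2.** *For every correct split working model and every selection model, estimators 4 and 5 based on $v$ have information at most $E\{1(Y\in\mathcal D)ss^T\}$.*

Section 4.2 shows that this can be an arbitrarily small fraction of $I_{\rm eff}$.

## 4 Examples Showing That the Bound Is Sharp

We use the two surrogate covariate models of [5],
$$P(Y=1|X,Z)={\rm expit}(\beta_c+\beta_ZZ)\qquad\text{and}\qquad Y|X,Z\sim N(\beta_c+\beta_ZZ,\sigma^2),$$
with all parameters unknown. Fix the true $\beta_c$ and $\sigma^2$, and fix a continuous distribution for $X$. Let $E_0$ denote expectation at $\beta_Z=0$, and let $Y_0$ be $Y$ standardized under $E_0$. Consider designs $\pi=\pi(Y)$ with
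$$E_0(\pi Y_0)=E_0(\pi^2Y_0)=0,\qquad k=E_0\{\pi(1-\pi)Y_0^2\}>0.\tag{4}$$
These include constant probabilities in $(0,1)$ and, in the normal model, symmetric two-tail designs with a tail probability in $(0,1)$. The expensive covariate is
$$Z=\sqrt r\,\psi(X)+\sqrt{1-r}\,\eta .\tag{5}$$
Here $0<r<1$, the variable $\eta$ is a fair random sign independent of $X$, and $\psi$ is a step function with mean 0 and variance 1.

**Theorem 4.** *Take either outcome model, a design satisfying (4), and any selection model satisfying (C3) whose score has finite fourth moments at $\beta_Z=0$. There are $\psi$ and $r$ such that, for $j=0,3,4,5$,*
$$\limsup_{\beta_Z\to0}\ \sup_{\mathcal W}\ \frac{[I_{\rm eff}^{-1}]_{ZZ}}{[I_j(\mathcal W)^{-1}]_{ZZ}}\ \le\ F(k).$$
*The supremum is over all working models with square integrable scores, correct or not. The same bound holds at $\beta_Z=0$.*

For $\pi\equiv\bar\pi$ we have $k=\bar\pi(1-\bar\pi)$. So the constants in Theorem 1(a) are sharp, and the case $\bar\pi=1/2$ shows that $8/9$ is sharp in Theorem 3. The proof shows that the constant in Theorem 1(b) is also sharp.

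### 4.1 Logistic regression with a surrogate covariate

The continuity of $X$ is needed only to deal with an arbitrary selection model. For the post-stratification model ${\rm logit}\,\pi=\alpha_c+\alpha_YY+\alpha_XX$ used in [5], a binary surrogate is enough.

Let $X$ be a fair random sign, $Z=(X+\eta)/\sqrt2$ and $\pi\equiv1/2$. At $\beta_Z=0$, the information about $\beta_Z$ as a fraction of the complete-data information is as follows.

| CML | Best working model, any $j$ | Efficiency bound |
|:-:|:-:|:-:|
| $1/2$ | $2/3$ | $3/4$ |

The ratio of the last two entries is exactly $8/9$. The correlation between $X$ and $Z$ is $0.71$.

### 4.2 Linear regression with a surrogate covariate

Suppose that the two outer quartiles of $Y$ are each sampled with probability $0.4$, as in the NHANES illustration of [5]. Then $k\approx0.223$ and $F(k)\approx0.897$. The guarantee for $j=0,3,4$ is $F(0.24)\approx0.892$, so the worst case is nearly reached under a standard outcome-dependent design.

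Next, fix $r$ and sample only from $\mathcal D=\{|Y_0|>c\}$, with a constant probability. At $\beta_Z=0$ the efficient information for $\beta_Z$ exceeds $r$ (Section 7.3). By Proposition 2, the estimators based on $v$ and a split model have efficiency at most
$$E_0\{Y_0^21(|Y_0|>c)\}/r ,$$
which tends to zero as $c\to\infty$. With the constraint (2), the guarantee $8/9$ holds for every $c$.

## 5 An Illustration With a Published Simulation

Table 3 of [5] concerns a normal linear model with an expensive covariate and two-tail sampling. For $n=2000$, the empirical standard errors for $\beta_Z$ are $0.0757$ for maximum likelihood, $0.0897$ for CML and $0.0901$ for estimator 5. For $\sigma$ they are $0.0434$, $0.0587$ and $0.0583$. These figures might suggest that a model for $f(Y|X)$ cannot help with these two parameters.

Theorem 3 indicates otherwise. If the maximum likelihood figures are taken as approximations to the bound, the observed efficiencies are $0.71$ and $0.55$, both well below $8/9$. With the constraint (2) and a sufficiently rich working model, the asymptotic standard errors would be at most about $0.080$ and $0.046$. Most of the shortfall is therefore due to the particular working model and constraint.

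## 6 Discussion

The missing information can be identified. With $b=E(s_{\rm eff}|Y,X)$, equation (13) below writes the efficient score as $Ps+Hb-Pb$. A working model can supply $Hb$. When $\pi$ is bounded away from 1, the remaining term $Pb$ equals $Ps_\alpha$ for a selection model with $\partial\log\pi/\partial\alpha=b$. So estimator 4 can reach the bound if both models are tailored to the population. Theorem 4 shows that tailoring the working model alone is not enough.

Our results are first-order statements, with the working model held fixed as $n\to\infty$. They do not say how fine a cross-tabulation should be at a given sample size. The benchmark leaves the covariate distribution unrestricted, so it does not treat a parametric form of $f(Y|X)$ as additional knowledge. We have not proved the refinements in Theorem 1 for estimator 5, and we have found the plug-in constant only for constant $\pi$.

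## 7 Appendix

### 7.1 Proofs of Lemma 1 and the propositions

*Lemma 1.* Let $g$ collect the estimating functions, with covariance matrix $G$ and expected derivative $\Gamma$ with respect to $(\beta,\alpha,\theta)$. Theorem 1 of [10] states that, for nonsingular $G$ and full rank $\Gamma$, under smoothness and moment conditions, the empirical likelihood estimator has asymptotic variance $(\Gamma^TG^{-1}\Gamma)^{-1}$. By the Gauss–Markov theorem, the variance for $l^T\beta$ is the minimum of $\|c^Tg\|^2$ subject to $c^T\Gamma=-(l^T,0,0)$.

Replace the block $Ru_h$ of $g$ by $Hh$, which is a nonsingular linear change. Every component $\phi$ outside the block $h$ then satisfies $E_{\beta,\alpha}\{\phi(\beta,\alpha,\theta)|X,Z\}=0$ for all parameter values. Its expected derivative is therefore $-(E\phi s^T,E\phi s_\alpha^T,0)$.

The constraint for $\theta$ forces the coefficient of $h$ to vanish. The constraint for $\alpha$ then says that $c^Tg\in\mathcal V_j(\mathcal W)$. The minimum of $\|\phi\|^2$ over this space, subject to $E(\phi s)=l$, is $l^TI_j(\mathcal W)^{-1}l$. ∎

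*Proposition 1.* We first show that if $h_K\to h$ in $L^2$, then every $\phi\in\mathcal V_j({\rm span}\,h)$ is a limit of elements of $\mathcal V_j({\rm span}\,h_K)$.

The operator $H$ is bounded, because $\|Ru_h\|^2\le\|h\|^2/p_0$. Replacing $h$ by $h_K$ in $\phi$ thus gives functions that tend to $\phi$ and whose inner products with $s_\alpha$ tend to zero. For $j=3,4$, exact orthogonality is restored by subtracting the projection on $\mathcal S$.

For $j=5$, it is restored by adding an element of $(1-P)\mathcal S$ that tends to zero. This is possible because the form $\langle(1-P)N,N\rangle$ is positive definite on $\mathcal S$. Indeed, if $N=(R-\pi)c(Y,X)$ and $(1-P)N=0$, then $N$ vanishes on $\{R=0\}$. This gives $\pi(1-\pi)c=0$, so $N=0$.

Truncating and recentering shows that $\mathcal Y$ is dense in $\{h\in L^2(Y,X):E(h|X)=0\}$. Together with (1), this proves the first claim of (a).

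For the second claim, approximate the $d$ components of the projection of $s$ by elements of $\mathcal V_j(\mathcal Y)$. Each element involves one function in $\mathcal Y$. Let $h$ be a basis for the span of these functions. The model $f(y|x)\{1+\theta^Th(y,x)\}$, with $\theta$ near zero, is correct and has score $h$. Its space $\mathcal V_j$ contains the $d$ approximating elements, so its information tends to $I_j^*$.

For (b), $\mathcal W_K$ consists of the functions that are constant on product cells and have mean zero in each $X$-cell. For $h\in\mathcal Y$, the conditional expectation of $h$ given the product cell lies in $\mathcal W_K$. It tends to $h$ in $L^2$ by martingale convergence. The claim now follows from (1). ∎

*Proposition 2.* Write $h=(h_1,h_2)$ for the two blocks of the score. The block $h_1$ vanishes outside $\mathcal D$ and is already centered within $\mathcal D$, while $h_2$ is a function of $X$ alone on $\mathcal D$. Thus $\tilde h=(h_1,0)$ for all $\theta$.

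As in Lemma 1, the information is $I_j({\rm span}\,h_1)$. Every $\phi$ in the corresponding space vanishes when $Y\notin\mathcal D$. So $s$ may be replaced by $1(Y\in\mathcal D)s$ in (1), which gives the bound. ∎

### 7.2 Proofs of Theorems 1 and 3

Put $w=\pi(1-\pi)$. Every square integrable function $\xi$ of $O$ has an orthogonal decomposition
$$\xi=\bar\xi+(R-\pi)\nu(Y,X)+\xi^\circ,\qquad \bar\xi=E(\xi|Y,X),\quad \xi^\circ=\xi-E(\xi|Y,X,R).\tag{6}$$
Here $\xi^\circ=R\xi^\circ$, because $Z$ is unobserved when $R=0$.

Fix a vector $a$ and let $\phi=a^Ts_{\rm eff}$. Functions of the form $(R-\pi)\nu(Y,X)$ belong to $\mathcal H$ and are orthogonal to $s$, so they are orthogonal to $\phi$. The range of $P$ also lies in $\mathcal H$. With $b=E(\phi|Y,X)$, it follows that
$$\phi=b+\phi^\circ,\qquad E(b|X)=0,\qquad P\phi=a^TPs.\tag{7}$$

We treat $\mathcal V_5(\mathcal Y)$. The space $\mathcal V_0(\mathcal Y)$ is the special case $\mathcal S=\{0\}$, and the claims for $j=3,4$ then follow from (3). Let $\rho$ be the residual of $\phi$ after projection on the closure of $\mathcal V_5(\mathcal Y)$. The information lost is
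$$L=a^T(I_{\rm eff}-I_5^*)a=\|\rho\|^2=\langle\rho,\phi\rangle .$$

Let $\mathcal U={\rm span}(Ps)+H\mathcal Y+(1-P)\mathcal S$. On $\mathcal U$, the functional $\langle\rho,\cdot\rangle$ vanishes on the common kernel of the finitely many functionals $\langle s_{\alpha,i},\cdot\rangle$. It is therefore a linear combination of them. So there is $(R-\pi)c\in\mathcal S$ such that
$$\xi=\rho+(R-\pi)c\in\mathcal H\quad\text{is orthogonal to }\mathcal U .$$
Decomposing this $\xi$ as in (6) gives
$$L=\|\bar\xi\|^2+E\{w(\nu-c)^2\}+\|\xi^\circ\|^2,\qquad L=\langle\xi,\phi\rangle=\langle\bar\xi+\xi^\circ,\phi\rangle.\tag{8}$$
Define
$$m=E(\xi|X,Z,R=1),\quad \bar m=E(m|Y,X),\quad \mu=E(m|X),\quad q=E(P\xi|Y,X).$$
All four are square integrable by (C2), and $P\xi=R(\xi-m)$.

*Step 1: orthogonality to the working models.* For $h\in\mathcal Y$,
$$0=\langle\xi,Hh\rangle=E(\xi h)-E(p\,m\,u_h)=E\{(\bar\xi-\bar m)h\}.$$
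Hence $\bar\xi-\bar m$ is a function of $X$. Since $E(\xi|X)=0$, we get
$$\bar m=\bar\xi+\mu.\tag{9}$$

*Step 2: orthogonality to the CML score.* By (7),
$$0=\langle\xi,P\phi\rangle=\langle P\xi,b+\phi^\circ\rangle=\langle q,b\rangle+\langle\xi-m,\phi-b\rangle .$$
We have $\langle m,\phi\rangle=0$ because $\phi\in\mathcal H$. Also $\langle\xi-m,b\rangle=-\langle\mu,b\rangle=0$ by (9) and (7). This gives a second expression for the loss,
$$L=-\langle q,b\rangle=-\langle q,\phi\rangle.\tag{10}$$

*Step 3: the sign of a cross term.* The function $\chi=\xi-P\xi=Rm+(1-R)\xi$ belongs to $\mathcal H$, so it is orthogonal to both $m$ and $\mu$. The term $(1-R)\xi$ is a function of $(Y,X,R)$, and $E(m|Y,X,R)=\bar m$. Using (9),
$$0=\langle\chi,m-\mu\rangle=\langle\chi,\bar\xi\rangle+\langle\chi,m-\bar m\rangle=\langle\bar\xi-q,\bar\xi\rangle+E\{R(m-\bar m)^2\}.$$
Consequently
$$\langle q,\bar\xi\rangle\ge0.\tag{11}$$

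*Step 4: the size of $q$.* By (6) and (9), $E(P\xi|Y,X,R)=Rz$ with $z=(1-\pi)\nu-\mu$. Thus $q=\pi z$. Since $P\xi\in\mathcal H$, we have $E(q\mu)=0$, and so $E(\pi z^2)=E(wz\nu)$. Subtracting $E(wz^2)$ gives
$$\|q\|^2=E\{wz(\nu-z)\}.\tag{12}$$
Orthogonality of $\xi$ to $(1-P)\mathcal S$ gives
$$0=\langle\xi-P\xi,(R-\pi)c\rangle=E\{wc(\nu-z)\}.$$
Subtract this from (12) and use $xy\le(x+y)^2/4$. With $\kappa=1/4$, the result is
$$\|q\|^2=E\{w(z-c)(\nu-z)\}\le\kappa\,E\{w(\nu-c)^2\}.$$

*Step 5: conclusion.* Put $t=\kappa^{-1/2}$. By (8) and (10),
$$(1+t)L=\langle\bar\xi-tq+\xi^\circ,\phi\rangle .$$
By (11), Step 4 and (8),
$$\|\bar\xi-tq+\xi^\circ\|^2\le\|\bar\xi\|^2+t^2\|q\|^2+\|\xi^\circ\|^2\le L .$$
The Cauchy–Schwarz inequality now gives
$$L\le\frac{\|\phi\|^2}{(1+t)^2}=\{1-F(\kappa)\}\,a^TI_{\rm eff}a .$$
Since $a$ was arbitrary, this proves the bound $8/9$.

*The refinements in Theorem 1(a).* Here $c=0$. If $\pi\in\{0,1\}$, then $q=0$ by (12), and $L=0$ by (10).

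If $\pi\le\bar\pi\le1/2$, then $E(wz^2)\ge\|q\|^2(1-\bar\pi)/\bar\pi$. Expanding $E[w\{z-(1-\bar\pi)\nu\}^2]\ge0$ and using (12), we obtain
$$(1-\bar\pi)^2E(w\nu^2)\ge2(1-\bar\pi)\|q\|^2+(1-2\bar\pi)E(wz^2)\ge\frac{1-\bar\pi}{\bar\pi}\|q\|^2 .$$
So Step 5 applies with $\kappa=\bar\pi(1-\bar\pi)$.

*Theorem 1(b).* Both $\phi$ and $Hb$ belong to $\mathcal H$ and equal $b$ when $R=0$. Their difference therefore lies in the range of $P$. Since $PHb=Pb$,
$$\phi=P\phi+D,\qquad D=(1-P)\phi=Hb-Pb.\tag{13}$$
We have $\|D\|^2=a^T(I_{\rm eff}-S)a$. Since $D=b$ when $R=0$,
$$\|Pb\|^2\le E(\pi b^2)\le\frac{\bar\pi}{1-\bar\pi}E\{(1-\pi)b^2\}\le\frac{\bar\pi}{1-\bar\pi}\|D\|^2 .$$
The function $P\phi+(1-\bar\pi)Hb$ lies in the closure of $\mathcal V_0(\mathcal Y)$. It differs from $\phi$ by $\bar\pi D-(1-\bar\pi)Pb$. These two terms are orthogonal, so $L\le\bar\pi\|D\|^2$. ∎

### 7.3 Proof of Theorem 4

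For every $\beta_Z$ and every working model, each element of $\mathcal V_4(\mathcal W)$ is a linear combination of square integrable terms of the forms
$$h(Y,X),\quad Ru(X,Z),\quad RY,\quad RY^2,\quad RYZ,\quad s_\alpha,\quad Rs_\alpha.\tag{14}$$
We construct one function that is orthogonal to all such terms.

Choose $\psi$ so that $E\psi=0$ and so that $(R-\pi)Y_0\psi(X)$ is orthogonal under $E_0$ to $s_\alpha$ and $Rs_\alpha$. These are at most $2\dim\alpha+1$ homogeneous linear conditions. A nonzero step function on $2\dim\alpha+2$ sets of positive probability satisfies them, and we scale it to have variance one.

*The case $\beta_Z=0$.* Here $Y$ is independent of $(X,Z)$. Up to a constant that cancels from all ratios, the score for $\beta_Z$ is $s_Z=Y_0Z=b+e_1+e_0$, where
$$b=\sqrt r\,Y_0\psi,\qquad e_1=\sqrt{1-r}\,RY_0\eta,\qquad e_0=\sqrt{1-r}\,(1-R)Y_0\eta .$$
The term $e_0$ is orthogonal to every function of $O$, and $b+e_1\in\mathcal H$ by (4). So $b+e_1$ is the efficient score for $\beta_Z$. The other scores are functions of $Y$ alone. They lie in $\mathcal H$ and are orthogonal to $b+e_1$. Set
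$$N=(R-\pi)b,\quad A=\|e_1\|^2=(1-r)E_0(\pi Y_0^2),\quad B=\|N\|^2=rk,\quad L=\frac{AB}{A+B}.$$
Then $I_{\rm eff}$ is block diagonal, with $ZZ$ entry $r+A$.

The function $e_1/A-N/B$ is orthogonal to every term in (14), for the following reasons.

* Both $e_1$ and $N$ have mean zero given $(Y,X)$.
* Both $Re_1$ and $RN$ have mean zero given $(X,Z)$, by (4).
* The function $e_1$ is orthogonal to all functions of $(Y,X,R)$. The function $N$ is orthogonal to $RY$, $RY^2$, $s_\alpha$ and $Rs_\alpha$ by the choice of $\psi$.
* We have $RY_0Z=Rb+e_1$, and $\langle e_1/A-N/B,\,Rb+e_1\rangle=1-1=0$.

Hence $\xi=e_0+L(e_1/A-N/B)$ is orthogonal to (14). It satisfies $\langle s_Z,\xi\rangle=\|\xi\|^2=\|e_0\|^2+L$. Since $\|s_Z\|^2=r+A+\|e_0\|^2$, Bessel's inequality gives
$$[I_4(\mathcal W)]_{ZZ}\le r+A-L.\tag{15}$$
As $r$ varies, $x=A/r$ takes every positive value, and
$$\frac{L}{r+A}=\frac{xk}{(x+k)(x+1)} .$$
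At $x=\sqrt k$ this equals $1-F(k)$. The claim follows from (3) and the inequality $[I^{-1}]_{ZZ}\ge1/I_{ZZ}$.

*The case $\beta_Z=\delta\to0$.* Let $\Lambda_\delta$ be the density of the null distribution with respect to the distribution at $\delta$. Under the latter, $\xi\Lambda_\delta$ is square integrable and orthogonal to (14). With $s_{Z,\delta}$ the score at $\delta$, Bessel's inequality gives
$$[I_4(\mathcal W)]_{ZZ}\le E_\delta(s_{Z,\delta}^2)-\frac{\{E_0(s_{Z,\delta}\,\xi)\}^2}{E_0(\xi^2\Lambda_\delta)} .$$
The right side does not depend on $\mathcal W$. Since $Z$ is bounded, it tends to $r+A-L$ by dominated convergence.

Next, let $\phi$ be any linear combination of the efficient scores at $\delta=0$. The function $\phi-R\,E_\delta(\phi|X,Z)/p_\delta$ belongs to $\mathcal H$ at $\delta$, and the correction term tends to zero uniformly. Inserting this function in (1) shows that every limit point of $I_{\rm eff}$ is at least its value at $\delta=0$. Thus $\limsup\,[I_{\rm eff}^{-1}]_{ZZ}\le1/(r+A)$, which completes the proof. ∎

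*Sharpness of Theorem 1(b).* Take $\pi\equiv\bar\pi$ and $\beta_Z=0$. Then $[I_{\rm eff}-S]_{ZZ}=r(1-\bar\pi)$. By (15), the fraction of this gap left open is at least $L/\{r(1-\bar\pi)\}=\bar\pi A/(A+B)$. This tends to $\bar\pi$ as $r\to0$.

### 7.4 Proof of Theorem 2

Write $Th=E(h|X,Z)$. When $\pi\equiv\varepsilon$, the matrices of [5, Section 2.1] are
$$S=\varepsilon E(ss^T),\quad J=E(sh^T),\quad \Omega=E\{(Th)(Th)^T\}/\varepsilon,\quad W=E(hh^T).$$
It is shown there that $\Sigma_{\pi\hat\theta}$ is the covariance matrix of $Q^{-1}(Rs+J\Omega^{-1}Hh)$, where $Q=S+J\Omega^{-1}J^T$. We have $E(Rsh^T)=\varepsilon J$ and $E(Ru_hh^T)=\varepsilon\Omega$, so the cross terms cancel. With $M=\Omega+J^TS^{-1}J$, the Woodbury identity gives
$$\begin{aligned}\Sigma_{\pi\hat\theta}&=Q^{-1}(Q+J\Omega^{-1}W\Omega^{-1}J^T)Q^{-1}\\&=S^{-1}-S^{-1}JM^{-1}(M-W)M^{-1}J^TS^{-1}.\end{aligned}\tag{16}$$

*The guarantee.* Let $a=I_{\rm eff}^{-1}l$, and take $\phi$ and $b$ as in (7). Put
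$$\gamma=1-\varepsilon,\qquad V^*=l^TI_{\rm eff}^{-1}l,\qquad V_C=l^TS^{-1}l .$$
By (13),
$$\phi=Ra^Ts+(1-R)b-R\gamma\,Tb/\varepsilon .$$
If $b=0$, then CML is efficient for $l^T\beta$. Otherwise, evaluate $J$, $\Omega$, $W$ and $M$ at the scalar function $h=b$. Taking inner products of $\phi$ with $s$ and with $b$ gives
$$l=Sa+\gamma J,\qquad a^TJ=W+\gamma\Omega .$$
In particular $J\ne0$ and $M>0$. With $t=W/M$, it follows that $J^TS^{-1}l=M(t+\gamma)$. The Cauchy–Schwarz inequality gives $a^TSa\ge(a^TJ)^2/(J^TS^{-1}J)$, and so
$$V^*=a^TSa+\gamma a^TJ\ge W^2/M+\gamma W=Mt(t+\gamma).$$
Let $V(b)$ be the value of $l^T\Sigma_{\pi\hat\theta}l$ given by the second line of (16). Direct substitution yields
$$V_C-V^*=\gamma M(t+\gamma),\qquad V(b)-V^*=Mt(t+\gamma)(t-\varepsilon).$$
If $t\ge1$, the first difference is at most $\gamma V^*$. If $t\le1$, the second is. Hence $\min\{V_C,V(b)\}\le(2-\varepsilon)V^*$.

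Since $Y$ and $Z$ are dependent given $X$, the operator $T$ does not vanish on $\mathcal Y$. So $b$ is a limit of functions in $\mathcal Y$ with $\Omega>0$. Each of them is the score of a correct working model, as in Section 7.1. The function $V$ is continuous at $b$ because $M>0$, and the guarantee follows.

*Sharpness.* Let $Y|X,Z\sim N(\beta Z,1)$, with $Z$ as in (5) and $r=\varepsilon$. Then $S=\varepsilon$. As in Section 7.3, $\liminf_{\beta\to0}I_{\rm eff}\ge r+A=\varepsilon(2-\varepsilon)$.

In this model $f(Y|X,Z)/f(Y|X)=1+\eta g$, where
$$g=E(\eta|Y,X)=\tanh\{\beta\sqrt{1-r}\,(Y-\beta\sqrt r\,\psi)\}.$$
We have $E(g^2|X)\le\tau$, where $\tau=\beta^2(1+\beta^2)$. If $E(h|X)=0$, then $Th=\eta E(hg|X)$, and so $\|Th\|^2\le\tau\|h\|^2$. Also $\lambda=\|E(s|Y,X)\|^2$ tends to $r=\varepsilon$ as $\beta\to0$.

For any correct working model, put $h'=J\Omega^{-1}h$ and $x=J\Omega^{-1}J^T$. Then $x=\langle h',s\rangle=\|Th'\|^2/\varepsilon$. Therefore
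$$\|h'\|^2\ge x^2/\lambda\qquad\text{and}\qquad\|h'\|^2\ge\varepsilon x/\tau .$$
For $0<\tau<\varepsilon$, let $C=\max\{\varepsilon,\lambda/(1-\tau/\varepsilon)\}$. Averaging the two inequalities with weights $1-\tau/\varepsilon$ and $\tau/\varepsilon$ gives $\|h'\|^2\ge x+x^2/C$. By the first line of (16),
$$\Sigma_{\pi\hat\theta}=\frac{\varepsilon+x+\|h'\|^2}{(\varepsilon+x)^2}\ge\frac{\varepsilon+2x+x^2/C}{(\varepsilon+x)^2}\ge\frac1C .$$
This bound holds for every correct working model and for CML. Since $C\to\varepsilon$ as $\beta\to0$, the factor $2-\varepsilon$ cannot be lowered. ∎
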